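# Tight Bounds for RVI $Q$-Learning with an Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kar, Chandak, Singh and Bhatnagar proved an $O(K^6/n)$ mean-squared error bound for stochastic fixed-point iterations whose map is non-expansive and linearly regular with constant $K$, and applied it to relative value iteration (RVI) $Q$-learning. We determine how far the exponent of $K$ in their general theorem can be lowered. For the residual it drops to $4$ and no further. For the distance to the solution set it cannot be lowered. Both lower bounds hold, up to logarithms, for synchronous RVI $Q$-learning itself on finite zero-sum games in which the only randomness is a set of independent fair coins in the rewards. The same construction shows that, on games, no non-increasing stepsize sequence improves on the exponent in the worst-case rate $n^{-1/6}$.

## 1 Introduction

RVI $Q$-learning [1] is the basic model-free method for the average-reward criterion. Its operator does not contract, so finite-time analyses treat it as a stochastic Krasnosel'skiĭ–Mann (KM) iteration of a non-expansive map. Non-expansiveness gives a residual of order $n^{-1/6}$, up to logarithms [3, 6]. Kar et al. [5] obtained a much faster rate from the following property.

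**Definition 1 (Linear regularity).** Let $T$ be a self-map of a normed space that has a fixed point, and let $\mathcal E(x)$ be the distance from $x$ to the set of fixed points. The map is *$\kappa$-linearly regular* if $\mathcal E(x)\le\kappa\|x-Tx\|$ for all $x$.

With stepsizes of order $\kappa^2/n$, they bound $\mathbb E\,\mathcal E(x_n)^2$ by $O(\kappa^6/n)$ and deduce the same bound for the squared residual. They leave open whether the parameter dependence can be sharpened.

One would expect it to be loose, because the proof treats the averaged noise as a worst-case perturbation. In $Q$-learning the samples are identically distributed over time and independent across entries, and the operator is monotone and commutes with constant shifts. We show that these properties together do not improve the exponents. Our examples differ from Markov decision processes (MDPs) in that an adversary moves before the agent, so the value of a state is a min–max of $Q$-values.

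**Contributions.**

1. Under the hypotheses of [5], the mean-squared residual is $O(\kappa^2\alpha_n)$ rather than $O(\kappa^4\alpha_n)$, where $\alpha_n$ is the stepsize (Theorem 3).
2. Our main result constructs $K$-linearly regular games on which RVI $Q$-learning has squared residual nearly $K^2\alpha_n$ and squared distance nearly $K^4\alpha_n$ (Theorem 2). For harmonic stepsizes, the orders $K^4/n$ and $K^6/n$ are therefore tight up to logarithms (Corollary 1).
3. For every non-increasing stepsize sequence, the worst-case suboptimality of the greedy policy in games is at least $n^{-1/6-o(1)}$ infinitely often (Corollary 2). This settles, for games and monotone schedules, a question that [6] poses for MDPs.

**Overview of the argument.** Measure time by accumulated stepsize. Each entry of a KM iterate averages its past targets, so information passes between entries with an exponentially distributed delay. The spread of these delays damps a wave on a cycle of length $K$ in time $K^2$. We use the noise to remove this damping.

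A rectified and averaged coin sequence sometimes receives no input for a while. It then decays deterministically and acts as a timer. A state that reads such a timer can compensate for the delay, provided the curvature of the wave is below the noise level $\sqrt{\alpha_n}$. This allows a wave of amplitude about $K^2\sqrt{\alpha_n}$.

Monotonicity creates an obstacle. A timer can be read only by giving some weight $g$ to the state that holds it, and that state carries an uncompensated copy of the wave. We therefore attach new timers to the partly compensated states and repeat. After $m$ levels, the damping is reduced by a factor of order $g^m$. A min–max interpolation turns the resulting trajectory into a finite game.

**Related work.** Our upper bound combines [5] with the noise averaging of Bravo and Cominetti [3] and the inexact KM estimate of [4]. The closest lower bound is in [6]. It uses a noiseless MDP, and for stepsizes $n^{-a}$ it matches the upper bound only when $a\ge2/3$. In Euclidean spaces the optimal residual exponent is $1/4$, with lower bounds from slow rotations [10]. Our wave is a version of that standard example. Zurek and Chen [12] study linear regularity for MDPs with exact or variance-reduced updates.

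Noise is known to bias $Q$-learning through the maximum over actions [8, 11], whereas here it sustains an oscillation. $Q$-learning for zero-sum games goes back to Littman [9]. Our interpolation formula is the standard min–max representation of monotone non-expansive maps [7, 2].

**Organization.** Section 2 states the results. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes, and Appendix A contains the probability estimates.

## 2 Setup and Main Results

### 2.1 Average-Reward Games

**Notation.** We write $\|x\|_{\rm sp}=\max_ix(i)-\min_ix(i)$ and $t_n=\sum_{j\le n}\alpha_j$.

A game has finitely many states and actions. In state $s$ the adversary chooses $b$, and then the agent chooses $a$. The triple $e=(s,b,a)$ yields a random reward in $[0,1]$ with mean $\bar r(e)$ and leads to a state $e^+$. We only need deterministic transitions. Set
$$V_Q(s)=\min_b\max_aQ(s,b,a),\qquad (BQ)(e)=\bar r(e)+V_Q(e^+).$$

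For $K\ge1$, let $\mathcal G(K)$ be the class of games for which $BQ=Q+J^\star\mathbf 1$ has a solution and $\bar H=B-J^\star\mathbf 1$ is $K$-linearly regular in the sup-norm. Let $d$ be the number of triples, and let $d_0\ge1$ bound the number of triples whose reward is random.

Our random rewards are fair coins. They can be written as functions of the next state, as in [5], by duplicating the successor state.

### 2.2 Synchronous RVI $Q$-Learning

With reward samples $r_n(e)$ independent over $n$ and $e$, the update is
$$Q_n(e)=(1-\alpha_n)Q_{n-1}(e)+\alpha_n\big(r_n(e)+V_{Q_{n-1}}(e^+)-f(Q_{n-1})\big).\tag{1}$$

The greedy policy answers $(s,b)$ with an action maximizing $Q_n(s,b,\cdot)$. Let $\Delta_n$ be $J^\star$ minus its average reward from the worst initial state against the worst adversary.

Changing $f$ shifts $Q_n$ by a constant vector. This affects none of $\mathcal E(Q_n)$, $\|Q_n-BQ_n\|_{\rm sp}$ and $\Delta_n$. We may therefore take $f\equiv J^\star$, which makes (1) a KM iteration of $\bar H$ with i.i.d. additive noise of sup-norm at most $1$.

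If $Q^\star$ is a fixed point, then $Q-\bar HQ$ is non-negative where $Q-Q^\star$ is largest and non-positive where it is smallest. Hence
$$\|Q-\bar HQ\|_\infty\le\|Q-BQ\|_{\rm sp}\le2\|Q-\bar HQ\|_\infty.\tag{2}$$

### 2.3 Upper and Lower Bounds

The stepsizes admitted in [5], for parameters $(\kappa,\nu,\sigma)$, are $\alpha_n=c(n+K_0)^{-a}$ with $0<a\le1$ and an integer $K_0\ge1$ such that
$$cK_0^{1-a}\ge2^8\kappa^2,\qquad 1/\alpha_1\ge\max\{2,\ 2^8\nu\sigma^2(2^7\kappa^2+2)^2\}.\tag{3}$$

**Theorem 1 (Upper bounds).** *Consider a game in $\mathcal G(K)$, and let (3) hold with $\kappa=K$, $\sigma=1$ and $\nu=2e\log(2d_0)$. For a universal constant $C$,*
$$\mathbb E\,\mathcal E(Q_n)^2\le C\,\mathcal E(Q_0)^2e^{-t_n/(100K^2)}+C\nu K^4\alpha_{n+1},$$
$$\mathbb E\|Q_n-BQ_n\|_{\rm sp}^2\le C\,\mathcal E(Q_0)^2e^{-t_n/(100K^2)}+C\nu K^2\alpha_{n+1}.$$

The first inequality is the estimate of [5]. The next theorem shows that both noise terms are nearly attained.

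**Theorem 2 (Lower bounds).** *For every $\delta\in(0,1]$ there is $C=C(\delta)$ with the following property. Let $N\ge K\ge3$ be integers, let $\frac12\ge\alpha_1\ge\dots\ge\alpha_N\ge\frac1N$, and put*
$$\Lambda=2+t_N/K^2,\qquad\Gamma=C\Lambda^\delta(\log N)^C.$$
*Suppose that $K\ge\Gamma$ and $K^2\ge\Gamma\sum_{n\le N}\alpha_n^2$. Then there are a game in $\mathcal G(K)$ and a $Q_0$ with $\mathcal E(Q_0)\le1$ such that, with probability at least $1-1/N$,*
$$\min\big\{\mathcal E(Q_N),\ K\|Q_N-BQ_N\|_{\rm sp},\ K\Delta_N\big\}\ \ge\ \frac{\min\{1,K^2\sqrt{\alpha_N}\}}{\Gamma}.$$
*The solution of the game is unique up to a constant shift. The game has at most $N^C$ states, $d_0\le N^C$, and $\log d\le(\Lambda\log N)^C$.*

**Corollary 1 (Harmonic stepsizes).** *For every $r\ge1$ there is $C=C(r)$ such that the following holds. Let $\alpha_n=c/(n+K_0)$, where*
$$K\ge C,\qquad c\ge2^8K^2,\qquad K_0\ge c^2,\qquad\max\{K_0,cK^4\}\le N\le K^r.$$
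*Then some game in $\mathcal G(K)$, started with $\mathcal E(Q_0)\le1$, satisfies*
$$\mathbb E\|Q_N-BQ_N\|_{\rm sp}^2\ge\frac{K^4}{N\log^CK},\qquad\mathbb E\,\mathcal E(Q_N)^2\ge\frac{K^6}{N\log^CK}.$$
*For the choice $c=2^8K^2$ made in [5], also $\log d\le\log^CK$.*

For example, take $c=2^8K^2$, $K_0=K^7$ and $N=K^{12}$, with $K$ large. Then (3) holds and the transient terms in Theorem 1 are negligible. The upper and lower bounds differ by a power of $\log K$.

**Corollary 2 (Worst-case rate).** *For every non-increasing sequence $(\alpha_n)$ in $(0,\frac12]$ and every $\delta>0$, there are infinitely many $N$ for which some game with $d_0\le N^{C(\delta)}$, started with $\mathcal E(Q_0)\le1$, has $\mathbb E\Delta_N\ge N^{-1/6-\delta}$.*

## 3 A Sharper Residual Bound for Stochastic KM Iterations

Let $T$ be non-expansive and $\kappa$-linearly regular on a finite-dimensional normed space, with $\kappa\ge1$. Starting from a fixed $x_0$, let
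$$x_n=(1-\alpha_n)x_{n-1}+\alpha_n(Tx_{n-1}+M_n).$$
Here $(M_n)$ is a martingale difference sequence with
$$\mathbb E[\|M_n\|^2\mid\mathcal F_{n-1}]\le\sigma^2(1+\|x_{n-1}-Tx_{n-1}\|^2).$$

Let $\nu$ satisfy $\mathbb E\|\sum U_i\|^2\le\nu\sum\mathbb E\|U_i\|^2$ for all martingale differences in a subspace containing the noise. Under (3), the proof of [5, Theorem 2] establishes
$$\mathbb E\,\mathcal E(x_n)^2\le7\mathcal E(x_0)^2e^{-t_n/(100\kappa^2)}+12\nu\sigma^2(2^7\kappa^2+2)^2\alpha_{n+1}.\tag{4}$$
That proof applies the martingale inequality only to weighted sums of the $M_i$, so restricting it to a subspace is harmless.

**Theorem 3.** *Under these hypotheses, for a universal constant $C$,*
$$\mathbb E\|x_n-Tx_n\|^2\le C\mathcal E(x_0)^2e^{-t_n/(100\kappa^2)}+C\nu\sigma^2\kappa^2\alpha_{n+1}.$$

*Proof.* Put $\Theta^2=\mathcal E(x_0)^2e^{-t_n/(100\kappa^2)}+\nu\sigma^2\kappa^4\alpha_{n+1}$. Let $j$ be the largest index with $t_n-t_j\ge\kappa^2$, or $j=0$ if there is none. Then $t_n-t_j\le\kappa^2+\frac12$.

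By (3), the steps with indices $j+1,\dots,2j+K_0$ sum to at least $2^7\kappa^2$. Hence $n\le2j+K_0$ and $\alpha_{j+1}\le2\alpha_{n+1}$. By (4), $\mathbb E\,\mathcal E(x_i)^2\le C\Theta^2$ for $j\le i\le n$.

Define $\xi_j=0$ and $\xi_i=(1-\alpha_i)\xi_{i-1}+\alpha_iM_i$. The weights in $\xi_i$ are at most $\alpha_{j+1}$ and sum to at most $1$. Since $\|x-Tx\|\le2\mathcal E(x)$ and $\nu\sigma^2\kappa^4\alpha_1\le1$,
$$\mathbb E\|\xi_i\|^2\le\nu\sigma^2\alpha_{j+1}(1+C\Theta^2)\le C\Theta^2/\kappa^4.$$

We use the following estimate from [4], restated in [3, Theorem 2.1]. Suppose $z_i=(1-\alpha_i)z_{i-1}+\alpha_i(Tz_{i-1}+e_i)$ for $i>j$, and $\|Tz_i-z_j\|\le\rho$ for all $i\ge j$. Then
$$\|z_n-Tz_n\|\le\rho\,\varphi_j+2\sum_{i=j+1}^n\alpha_i\varphi_i\|e_i\|+2\|e_{n+1}\|,$$
where $\varphi_i=\min\{1,(\pi\sum_{l=i+1}^n\alpha_l(1-\alpha_l))^{-1/2}\}$.

Apply it to $z_i=x_i-\xi_i$, continued without errors after time $n$. Here $\|e_i\|\le\|\xi_{i-1}\|$, and $\rho=2\mathcal E(x_j)+\sum_i\alpha_i\|e_i\|$ is admissible. Since $\varphi_j\le\varphi_i$,
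$$\|x_n-Tx_n\|\le2\varphi_j\mathcal E(x_j)+3\sum_{i=j+1}^n\alpha_i\varphi_i\|\xi_{i-1}\|+2\|\xi_n\|.$$

We have $\sum_i\alpha_i\varphi_i\le C\kappa$, so the last two terms have $L^2$ norm at most $C\Theta/\kappa$. If $t_n\ge\kappa^2$, then $\varphi_j\le1/\kappa$ and the first term obeys the same bound. Otherwise it is at most $2\mathcal E(x_0)$, while $e^{-t_n/(100\kappa^2)}\ge\frac12$. ∎

Theorem 1 follows from (2), (4) and Theorem 3, because $\nu=2e\log(2d_0)$ is admissible for the sup-norm on $d_0$ coordinates [5, Appendix B].

## 4 Proofs of the Lower Bounds

### 4.1 Parameters

We build a $13K$-linearly regular game with rewards in $[-4,4]$ and $J^\star=0$. This suffices, since replacing $K$ by $\lfloor K/13\rfloor$ and each reward $r$ by $(r+4)/8$ only changes $C$.

Let $q\in(0,1)$ be the universal constant fixed in Appendix A. Set
$$m=\lceil1/\delta\rceil,\qquad W=100\log N,\qquad\tau_i=W^{m+1-i}\quad(0\le i\le m),\qquad R=3000\Lambda,$$
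$$g=\tfrac q8(2\tau_0^2R)^{-1/m},\qquad G=\tau_0^2/g,\qquad L=\lceil G^2R^2W^2\rceil.$$
The amplitude, frequency and curvature of the wave, and the scale of the timers, are
$$A=\frac{\min\{1,K^2\sqrt{\alpha_N}\}}{G\tau_0},\qquad\theta=\frac\pi K,\qquad\beta=A\theta^2,\qquad\varepsilon=G\beta.$$

The product $G\tau_0$ is at most a constant times $\Lambda^\delta$ times a power of $\log N$. By choosing $C(\delta)$ large, we may thus assume that $N$ exceeds any given function of $\delta$ and that
$$K\ge10^3G\tau_0,\qquad K^2\ge10^3G\sum_{n\le N}\alpha_n^2.\tag{5}$$
In particular,
$$\varepsilon\le\frac A{100},\qquad\varepsilon\le\frac{10\sqrt{\alpha_N}}{\tau_0},\qquad\frac{8g}q\le\frac1{W^2},\qquad\frac{8A}{N^{10}}\le\frac\beta R.\tag{6}$$
We will prove that $\mathcal E(Q_N)\ge A/2$ and $\Delta_N\ge A/(4K)$. The residual bound then follows from (2) and linear regularity.

Extend time backwards by $\alpha_j=\alpha_1$ and $t_j=j\alpha_1$ for $j\le0$. Let $\bar\alpha(t)=\alpha_{j+1}$ on $[t_j,t_{j+1})$. Call $n\in\{0,\dots,N-1\}$ *steady* if $\bar\alpha(t_n-\tau_0)\le2\bar\alpha(t_n)$.

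The function $\log_2[\bar\alpha(t-\tau_0-1)/\bar\alpha(t)]$ is non-negative, and it exceeds $1$ on $[t_n,t_{n+1})$ when $n$ is not steady. Its integral over $[0,t_N]$ telescopes to at most $(\tau_0+1)\log_2N$. Therefore
$$\sum_{n\text{ not steady}}\alpha_{n+1}\le\tau_0W.\tag{7}$$

### 4.2 Timers

Let $(Z_j)_{j\le N}$ be independent uniform signs, and let $\tau\in\{\tau_1,\dots,\tau_m\}$. A *timer with constant $\tau$* is the bounded solution of
$$\xi_j=\xi_{j-1}+\alpha_j(Z_j-\xi_{j-1}),\qquad\zeta_j=\zeta_{j-1}+\alpha_j(\xi_{j-1}-\zeta_{j-1}),$$
$$\chi_j=\chi_{j-1}+\frac{\alpha_j}\tau(\zeta_{j-1}-\chi_{j-1}),\qquad\tau\dot v(t)=h(\chi_j)-v(t)\ \text{ on }[t_j,t_{j+1}).$$
Here $v$ is continuous and $h(x)=\varepsilon+\operatorname{median}(-\varepsilon,x,\varepsilon)$.

The variables $\xi,\zeta,\chi$ lie in $[-1,1]$, and $v$ lies in $[0,2\varepsilon]$. Flipping all signs shows that $v(t)$ is symmetric about $\varepsilon$. Since $h\ge0$,
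$$v(t-u)\le e^{u/\tau}v(t)\qquad(u\ge0).\tag{8}$$

Put $w(y)=2\varepsilon e^{-y/\tau}$. The timer is *running* at $n$ if there is $y\in[\tau,5\tau]$ such that $v(t_n-u)=w(y-u)$ for all $u\in[0,\tau]$. A *bank* consists of $L$ independent timers with the same constant, indexed by $\ell=1,\dots,L$.

**Lemma 1.** *Fix a bank and $0\le n<N$. With probability at least $1-5e^{-W^2/2}$:*

- *(a) $\big|\frac1L\sum_\ell v_\ell(t_n)-\varepsilon\big|\le\beta/R$;*
- *(b) some timer has $\zeta_n\ge6\varepsilon$, and some timer has $\zeta_n\le-6\varepsilon$;*
- *(c) if $n$ is steady, at least $qL$ timers are running at $n$.*

The proof is in Appendix A.

### 4.3 The Reference Trajectory

Write $P_\tau f(t)=\int_0^\infty e^{-u}f(t-\tau u)\,du$ and $P=P_1$. Thus $P_\tau$ averages over an exponential delay of mean $\tau$, and $y=P_\tau f$ solves $\tau\dot y=f-y$. For $k\in\mathbb Z/K\mathbb Z$, let
$$p_k(t)=A\cos(\theta(t+2k)),\qquad\text{so that }|\ddot p_k|\le\beta.$$

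We define *carriers* of levels $0,\dots,m$. Each carrier $c$ has a root $k$ and a signal $V_c(t)$. The carriers of level $0$ are the roots $k$ themselves, with $V_k=p_k$.

Let $c$ have level $i-1<m$ and root $k$, and put $\tau=\tau_i$. Give $c$ its own independent bank with constant $\tau$. Add a dummy timer $\ell=0$ with $Z\equiv0$, and hence $v\equiv\varepsilon$. Set $r_c=P_\tau^2P^2V_c$.

The children of $c$ are the carriers $c'=(c,\ell,\phi,\lambda)$ of level $i$ and root $k$, where
$$1\le\ell\le L,\qquad\phi\in R^{-1}\mathbb Z\cap[0,6\tau],\qquad\lambda\in\beta\mathbb Z\cap[-2A\theta,2A\theta].$$
We call $\lambda$ the *slope* of $c'$. Its signal is
$$V_{c'}(t)=2g\,r_c(t)+U(t,v_\ell(t)),$$
$$U(t,v)=\max_{0\le y\le5\tau}\Big\{(1-2g)\big[p_k(t+\phi-y)+\lambda y\big]+gv-g|v-w(y)|\Big\}.\tag{9}$$
One may read $y$ as a report of the elapsed time, penalized when it disagrees with the timer. The function $U$ is non-decreasing and $2g$-Lipschitz in $v$.

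**Lemma 2.** *Each carrier $c$ has a deterministic offset $o_c\in[-A,A]$, zero at level $0$, such that $|V_c-o_c|\le A+\varepsilon$. If $c$ has root $k$, then $V_c-p_k$ is $(\varepsilon/2)$-Lipschitz.*

*Proof.* We use induction on the level. Let $u_0=\max_y\{(1-2g)\lambda y-gw(y)\}$, so that $|u_0|\le A/2$ by (5) and (6). Put $o_{c'}=2go_c+u_0$. Since $|U(t,0)-u_0|\le(1-2g)A$,
$$|V_{c'}-o_{c'}|\le2g(A+\varepsilon)+(1-2g)A+4g\varepsilon\le A+\varepsilon.$$

The mean delay in $r_c$ is at most $4\tau_1$, so $r_c-p_k$ has Lipschitz constant at most $\varepsilon/2+4\beta\tau_1\le\varepsilon$. The function $U(t,v)-(1-2g)p_k(t)$ is $6\beta\tau_1$-Lipschitz in $t$, and $|\dot v_\ell|\le2\varepsilon$. Hence $V_{c'}-p_k$ has Lipschitz constant at most $6g\varepsilon+6\beta\tau_1\le\varepsilon/2$. ∎

Every carrier is a state of the game. Every timer $(c,\ell)$, including the dummies, contributes three more states. We assign to each state a reference value $X_n$ and a target $\Phi_n$. In the table, functions of time are evaluated at $t_n$.

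| State | $X_n$ | $\Phi_n$ |
|---|---|---|
| carrier $c$ | $PV_c$ | $V_c$ |
| source $(c,\ell,1)$ | $P^2V_c+\zeta_n$ | $X_n(c)$ |
| filter $(c,\ell,2)$ | $P_\tau P^2V_c+\chi_n$ | $(1-\frac1\tau)X_n(c,\ell,2)+\frac1\tau X_n(c,\ell,1)$ |
| dial $(c,\ell,3)$ | $r_c+v$ | $(1-\frac1\tau)X_n(c,\ell,3)+\frac1\tau\big(X_n(c,0,2)+h(\chi_n)\big)$ |

Let $\boldsymbol\xi_n$ be the vector that equals the corresponding $\xi_n$ at each source and is zero elsewhere. Then
$$\big\|X_{n+1}-(1-\alpha_{n+1})X_n-\alpha_{n+1}(\Phi_n+\boldsymbol\xi_n)\big\|_\infty\le2\varepsilon\alpha_{n+1}^2.\tag{10}$$

Indeed, $\zeta$ and $\chi$ satisfy their recursions exactly. Each smoothed signal in the table differs from $p_k$ by an $\varepsilon$-Lipschitz function, as in Lemma 2. Differentiating its defining equation therefore bounds its second derivative by $2\varepsilon$. The same bound holds for $\ddot v$ within a step. Taylor's formula gives (10).

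### 4.4 Comparing Two Configurations

We need a single monotone map that sends $X_n$ close to $\Phi_n$ for all typical coin sequences and times. This requires an inequality between any two of them.

A *configuration* is an index $0\le n<N$ together with a realization of all coins. It is *balanced* if Lemma 1(a) holds in every bank. It is *ready* if every bank has at least $qL$ running timers. Consider two configurations, with times $t$ and $t'$ and reference vectors $X$ and $X'$. From now on, primes refer to the second configuration.

Let $\lambda(k,t')$ be a slope within $\beta$ of $\dot p_k(t')$. Let $\mathcal N(k,t')$ consist of:

- the roots $k-1$, $k$ and $k+2$;
- all descendants of $k$ that use the slope $\lambda(k,t')$ at every level;
- all dials attached to $k$ or to these descendants.

**Lemma 3 (Comparison).** *Let both configurations be balanced. Put*
$$\Psi(x)=p_k(t+x)-p_k(t'+x),\qquad\mu=\max_{\mathcal N(k,t')}(X-X').$$
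*For $|x|\le1$ we have $\Psi(x)\le\mu+17\beta$. If the first configuration is ready, then $\Psi(x)\le\mu+26\beta/R$.*

*Proof.* **Step 1: the roots.** An exponential delay of mean $1$ has variance $1$, so $|Pp_j(t)-p_j(t-1)|\le\beta/2$. The roots $k-1$ and $k+2$ therefore give $\mu\ge\Psi(\pm3)-\beta$. Since $|\ddot\Psi|\le2\beta$,
$$\mu\ge\Psi(x)+2|\dot\Psi(x)|-17\beta.$$
This proves the first claim. For the second we may assume $\mu<\Psi(x)$. Then $|\dot\Psi(x)|\le9\beta$, and so
$$|\Psi(x+u)-\Psi(x)|\le9\beta|u|+\beta u^2.\tag{11}$$

We construct a line of descent $c_0=k,c_1,\dots,c_m$ in $\mathcal N(k,t')$ and numbers $e_i\ge0$ such that
$$V_{c_i}(t-u)-V'_{c_i}(t'-u)\ge\Psi(x)-e_i\qquad(0\le u\le\tau_i).\tag{12}$$
By (11), we can take $e_0=2\beta\tau_0^2$.

**Step 2: choosing a timer.** Suppose (12) holds for $c=c_{i-1}$, and put $\tau=\tau_i$. The delay in $r_c$ is a sum of four exponentials, each of mean at most $\tau$. It exceeds $\tau_{i-1}-\tau=(W-1)\tau$ with probability at most $N^{-10}$. Since $|V_c|\le3A$, (6) gives
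$$r_c(t-u)-r_c'(t'-u)\ge\Psi(x)-\bar e\quad(0\le u\le\tau),\qquad\bar e=e_{i-1}+\beta/R.\tag{13}$$

The dials of $c$ lie in $\mathcal N(k,t')$, and $\mu<\Psi(x)$. Thus (13) at $u=0$ gives $v_\ell(t)-v'_\ell(t')\le\bar e$ for every $\ell$. Both configurations are balanced, so
$$\frac1L\sum_\ell\big(v'_\ell(t')-v_\ell(t)\big)^+\le\bar e+2\beta/R.$$
Consequently some timer $\ell$ that is running in the first configuration satisfies
$$v'_\ell(t')\le v_\ell(t)+b,\qquad b=(\bar e+2\beta/R)/q.$$
Write $v_\ell(t)=w(y)$ with $y\in[\tau,5\tau]$. Choose $\phi$ with $|\phi-y-x|\le1/R$. Let $\lambda=\lambda(k,t')$ and $c_i=(c,\ell,\phi,\lambda)$.

**Step 3: cancelling the delay.** Fix $u\in[0,\tau]$. In the first configuration, $v_\ell(t-u)=w(y-u)$. Using the report $y-u$ in (9) gives
$$U(t-u,v_\ell(t-u))\ge(1-2g)\big[p_k(t+\phi-y)+\lambda(y-u)\big]+gw(y-u).$$
The argument of $p_k$ no longer depends on $u$.

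In the second configuration, (8) gives $v'_\ell(t'-u)\le w(y-u)+3b$. At time $t'-u$, the derivative of the square bracket in (9) with respect to the report has absolute value at most $7\beta\tau$. On $[0,5\tau]$,
$$g|\dot w|\ge2e^{-5}\beta\tau_0^2/\tau\ge7\beta\tau.$$
Hence the maximum defining $U(t'-u,w(y-u))$ is attained at the report $y-u$. It follows that
$$U(t'-u,v'_\ell(t'-u))\le(1-2g)\big[p_k(t'+\phi-y)+\lambda(y-u)\big]+gw(y-u)+6gb.$$

Subtract the two bounds on $U$, and use (11) and (13). We obtain (12) for $c_i$ with
$$e_i=2g\bar e+6gb+10\beta/R\le\frac{8g}q\,e_{i-1}+12\beta/R.$$

**Step 4: the top level.** By the choice of $g$, $e_m\le(8g/q)^me_0+24\beta/R=25\beta/R$. The delay in $P$ exceeds $\tau_m=W$ with probability at most $N^{-10}$. Therefore
$$\mu\ge X(c_m)-X'(c_m)\ge\Psi(x)-26\beta/R.\qquad∎$$

**Lemma 4.** *For every carrier or dial $s$, there is a set $\mathcal N_s(t')$ of at most $(\Lambda\log N)^{C(\delta)}$ states such that any two balanced configurations satisfy*
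$$\Phi(s)-\Phi'(s)\le\max_{\mathcal N_s(t')}(X-X')+\eta.$$
*Here $\eta=26\beta/R$ if the first configuration is ready, and $\eta=17\beta$ otherwise.*

*Proof.* For a root, this is Lemma 3 with $x=0$. For a dial, note that
$$X(c,0,2)+h(\chi)=\varepsilon+\operatorname{median}\big(X(c,0,2)-\varepsilon,\ X(c,\ell,2),\ X(c,0,2)+\varepsilon\big).$$
Its target is thus a monotone function of three coordinates that commutes with constant shifts, and the inequality holds with no error.

For a carrier $(c,\ell,\phi,\lambda)$, use the identity
$$2gr_c+gv-g|v-w|=2g\min\{X(c,\ell,3),\ X(c,0,3)-\varepsilon+w\}-gw.$$
By (9), it gives
$$\Phi(s)-\Phi'(s)\le(1-2g)\max_{0\le y\le5\tau}\Psi(\phi-y)+2g\max_{j\in\{0,\ell\}}(X-X')(c,j,3).$$
Write $\phi-y=2j+x$ with $j$ an integer, $|j|\le4\tau_1$ and $|x|\le1$. Apply Lemma 3 at the root $k+j$. Thus $\mathcal N_s(t')$ may consist of the two dials and the sets $\mathcal N(k+j,t')$ with $|j|\le4\tau_1$.

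For the size bound, a carrier has at most $L(6\tau_1R+1)$ children of a given slope, and there are $m$ levels. ∎

### 4.5 The Game

We define a map $F$ on vectors indexed by the states.

**Carriers and dials.** For each such state $s$, choose a finite family $\mathcal R_s$ of balanced configurations. We require every balanced configuration to have a representative in $\mathcal R_s$ with the same set $\mathcal N_s$, and with $\Phi(s)$ and $X|_{\mathcal N_s}$ matched to within $\beta/R$.

There are at most $N$ possible sets $\mathcal N_s$, all coordinates lie in $[-2,2]$, and $\beta/R\ge N^{-6}$. Rounding to a grid therefore gives a family with $\log|\mathcal R_s|\le(\Lambda\log N)^{C(\delta)}$. Put
$$\tilde F_s(x)=\min_{\mathcal R_s}\ \max_{s'\in\mathcal N_s(t')}\big\{x(s')+\Phi'(s)-X'(s')\big\},$$
$$F_s(x)=\operatorname{median}\Big(o_s+\min_{I_s}x,\ \tilde F_s(x),\ o_s+\max_{I_s}x\Big).\tag{14}$$
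For a root $k$, the set $I_k$ consists of the sources attached to the root $k+1$. For any other carrier or dial, $I_s$ consists of the sources attached to all roots. Every source, filter and dial attached to $c$ has offset $o_s=o_c$.

**Sources.** Set $F_{(c,\ell,1)}(x)=x(c)$.

**Filters.** Set
$$F_{(c,\ell,2)}(x)=x(c,\ell,2)+\psi\big(x(c,\ell,1)-x(c,\ell,2)\big),$$
where $\psi$ is the following odd continuous staircase. Cover $[0,3]$ by consecutive intervals of length $\beta/R$, starting at $0$. On each, $\psi$ has slope $1$ on the first fraction $1/\tau$ and slope $0$ on the rest. Beyond these intervals it has slope $1$. Then $|\psi(u)|\ge|u|/\tau$ everywhere, and $|\psi(u)-u/\tau|\le\beta/R$ on $[-3,3]$.

**The probe.** Let $k_*$ minimize the deterministic quantity $Pp_k(t_N)$. Add a state $s_*$ with offset $0$ and
$$F_{s_*}(x)=\min\Big\{x(k_*)+3A,\ \max\{x(k_*),\ x(s_*)-\Delta\}\Big\},\qquad\Delta=\frac A{4K}.$$
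No other state depends on $s_*$.

Each $F_s$ is a finite minimum of finite maxima of terms $x(s')+r$ with $|r|\le4$. For (14), distribute the maximum over the minima. A staircase is the minimum of its leftmost affine piece and the maxima of each flat piece with the rising piece that follows it.

Let the adversary choose in the minimum and the agent in the maximum. The term $x(s')+r$ becomes a triple with successor $s'$ and reward $r$. Finally, give the single triple of each source the reward $Z_n$ of its timer. This defines a game with $V_{BQ}=F(V_Q)$. Its size satisfies the bounds in Theorem 2, and it does not depend on the realized coins.

### 4.6 Linear Regularity

**Proposition 1.** *The operator $B$ is $13K$-linearly regular. Its fixed points are $Q^z(e)=\bar r(e)+o_{e^+}+z$ for $z\in\mathbb R$.*

*Proof.* The definitions give $F(o+z\mathbf 1)=o+z\mathbf 1$, so each $Q^z$ is fixed. Let $\rho=\|Q-BQ\|_\infty$ and $V=V_Q$. Then $\|F(V)-V\|_\infty\le\rho$.

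The value of each source is within $\rho$ of that of its carrier. By (14), the values of consecutive roots differ by at most $2\rho$. They are therefore all within $K\rho/2$ of some number $z$.

Using (14) again, $|V(s)-o_s-z|$ is at most $(K/2+2)\rho$ at carriers and dials. It is then at most $(K/2+3)\rho$ at sources. Since $|\psi(u)|\ge|u|/\tau_1$, it is at most $(K/2+3+\tau_1)\rho$ at filters.

At the probe, $V(s_*)\ge V(k_*)-\rho$. If $\rho<\Delta$, the inequality $V(s_*)\le\max\{V(k_*),V(s_*)-\Delta\}+\rho$ forces $V(s_*)\le V(k_*)+\rho$. If $\rho\ge\Delta$, then $V(s_*)-V(k_*)\le3A+\rho\le(12K+1)\rho$. Altogether,
$$\|Q-Q^z\|_\infty\le\rho+\|V-o-z\mathbf 1\|_\infty\le13K\rho.\qquad∎$$

### 4.7 Completing the Proofs

**Proof of Theorem 2.** There are at most $N^{C(\delta)}$ banks. With probability at least $1-1/N$, Lemma 1 therefore holds for every bank and every $0\le n<N$. Fix the coins with indices $j\le0$ so that this event keeps conditional probability at least $1-1/N$, and work on it.

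Let $x_0=X_0$, extended by $x_0(s_*)=A$. For a triple $e$ at state $s$, set $Q_0(e)=\bar r(e)+x_0(e^+)+\boldsymbol\xi_0(s)$. Then $\mathcal E(Q_0)\le3$, which becomes less than $1$ after rescaling. With $f\equiv0$, induction in (1) gives
$$Q_n(e)=\bar r(e)+x_n(e^+)+\boldsymbol\xi_n(s),$$
where
$$x_{n+1}=(1-\alpha_{n+1})x_n+\alpha_{n+1}\big(F(x_n)+\boldsymbol\xi_n\big).$$

**Step 1: $F(X_n)$ is close to $\Phi_n$.** We omit the probe until Step 3. We first check that $\Phi_n(s)$ lies between the outer arguments of the median in (14).

For a root, this follows from $|P^2p_{k+1}-p_k|\le\beta$ and Lemma 1(b). The same two facts show that, over the sources attached to all roots, $X_n$ has maximum at least $A+4\varepsilon$ and minimum at most $-A-4\varepsilon$. By Lemma 2, $|\Phi_n(s)-o_s|\le A+3\varepsilon$ for every carrier and dial, which covers the remaining cases. Taking the median therefore cannot increase the distance to $\Phi_n(s)$.

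A representative of the current configuration gives $\tilde F_s(X_n)\le\Phi_n(s)+2\beta/R$. Lemma 4 gives $\tilde F_s(X_n)\ge\Phi_n(s)-\eta$. The error is zero at sources and at most $\beta/R$ at filters. Thus $\|F(X_n)-\Phi_n\|_\infty$ is at most $26\beta/R$ for steady $n$, and at most $17\beta$ for all $n$.

**Step 2: the wave survives.** The map $F$ is non-expansive, so these errors and those in (10) add. By (5), (7) and $\beta=\pi^2A/K^2$, for all $n\le N$,
$$\|x_n-X_n\|_\infty\le\frac{26\beta t_N}R+17\beta\tau_0W+2G\beta\sum_{j=1}^N\alpha_j^2\le\frac A4.\tag{15}$$

Over the roots, $X_N$ has maximum at least $A-\beta$ and minimum at most $-A+\beta$. On the triple of the dummy source $(k,0,1)$, we have $Q_N=x_N(k)$ and $Q^z=z$. Therefore $\mathcal E(Q_N)\ge A-\beta-A/4\ge A/2$.

**Step 3: the greedy policy.** By (15), $|x_n(k_*)|\le5A/4$. Induction gives $|x_n(s_*)|\le5A/4$ and
$$F_{s_*}(x_n)=\max\{x_n(k_*),\ x_n(s_*)-\Delta\}.$$
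In particular, $x_n(s_*)$ falls by at most $\Delta$ per unit time. If $t_N<K+10$, this gives $x_N(s_*)\ge A/2$.

Suppose instead that $t_N\ge K+10$. The function $Pp_{k_*}$ is $A\theta$-Lipschitz and changes sign under a time shift of $K$. It is thus at least $0.95A$ on $[t_N-K-10,\,t_N-K]$. During this interval $x_n(k_*)\ge0.7A$, which brings $x_n(s_*)$ to at least $0.6A$. Hence $x_N(s_*)\ge0.6A-K\Delta=0.35A$.

In both cases $x_N(s_*)-\Delta>0>x_N(k_*)$. Offered the choice at $s_*$, the greedy policy stays and receives $-\Delta$. The adversary can repeat this offer forever, so $\Delta_N\ge A/(4K)$. ∎

**Proof of Corollary 1.** Apply Theorem 2 with $\delta=1/(2r)$. We have
$$\sum_n\alpha_n^2\le c^2/K_0\le1,\qquad c/(2N)\le\alpha_N\le K^{-4},\qquad\Lambda\le\min\{N,\ 2c(\log N)/K^2\}.$$
Hence $\Gamma\le K$ for large $K$, and $\Gamma^2\le(c/K^2)\log^CK$. Substituting these bounds proves the claims. ∎

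**Proof of Corollary 2.** Assume $\delta<1/6$. We distinguish three cases.

*Case 1: $\alpha_N\ge N^{-1/3-\delta}$ infinitely often.* Take one state with two agent actions, whose rewards are $\frac12$ and $\frac12-\Delta+\frac14Z_n$. Start at a solution. The second $Q$-value minus the first is $-\Delta+\xi_N/4$, where now $\xi_0=0$. The coins from the last unit of time give $\operatorname{Var}\xi_N\ge e^{-4}\alpha_N$. For $\Delta=e^{-2}\sqrt{\alpha_N}/10$, inequality (16) below shows that the worse action is greedy with probability at least $3/32$.

*Case 2: Case 1 fails, and $\alpha_N\ge N^{-2/3}$ infinitely often.* Then $\sum_{n\le N}\alpha_n^2=O(N^{1/3-2\delta})$. Apply Theorem 2 with parameter $\delta/2$ and $K=\lceil N^{1/6}\rceil$. For large $N$ we have $\Gamma\le N^{3\delta/4}$, so its hypotheses hold. Since $K^2\sqrt{\alpha_N}\ge1$, it gives $\mathbb E\Delta_N\ge1/(2K\Gamma)$.

*Case 3: $\alpha_n<n^{-2/3}$ eventually.* Then $t_N=O(N^{1/3})$. Whenever $t_N\ge100$, [6, Theorem 2.5] provides a deterministic MDP with $Q_0=0$, $\mathcal E(Q_0)\le1$ and $\Delta_N\ge1/(288\sqrt{1+t_N})$. If $t_N$ stays below $100$, use one state with deterministic rewards $\frac12$ and $\frac12-\Delta$, and add $1$ to the second entry of a solution. The worse action stays greedy forever for any fixed $0<\Delta<\frac12\prod_n(1-\alpha_n)$. ∎

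## 5 Conclusion

For stochastic KM iterations with harmonic stepsizes, linear regularity costs a factor $K^4$ in the squared residual and $K^6$ in the squared distance. Up to logarithms, both factors are needed even for a monotone operator with i.i.d., coordinatewise independent noise.

For weakly communicating MDPs, Theorem 3 replaces $K^6$ by $K^4$ in the leading term of [5, Theorem 1]. Our lower bounds do not apply to MDPs. They show that any further reduction must use a property that games lack, such as convexity of the Bellman operator.

The game and its initial table depend on the horizon, so we make no claim about the limit $n\to\infty$ for a fixed game. When $t_N/K^2$ grows polynomially, as it may in Corollary 2, our games can have exponentially many deterministic actions. We do not know whether polynomially many suffice.

## Appendix A: Proof of Lemma 1

The only property of $\varepsilon$ needed to fix $q$ is $\varepsilon\le10\sqrt{\alpha_N}/\tau_0$, so the choice of parameters is not circular.

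**(a)** The variables $v_\ell(t_n)$ are independent, lie in $[0,2\varepsilon]$ and have mean $\varepsilon$. Hoeffding's inequality bounds the failure probability by $2e^{-L/(2G^2R^2)}\le2e^{-W^2/2}$.

**(b)** A weighted sum $Y$ of independent signs satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality and symmetry,
$$\mathbb P\big(Y\ge\tfrac12\sqrt{\operatorname{Var}Y}\big)\ge\tfrac3{32}.\tag{16}$$
The coefficient of $Z_i$ in $\zeta_n$ is at least $\alpha_i(t_n-t_i)e^{-2(t_n-t_i)}$. The indices with $1\le t_n-t_i\le3$ have total stepsize at least $1$. Hence $\operatorname{Var}\zeta_n\ge e^{-12}\alpha_N\ge(12\varepsilon)^2$. So (b) fails with probability at most $2(29/32)^L\le2e^{-W^2/2}$.

**(c)** Let $n$ be steady. Put $\alpha=\alpha_{n+1}$, $\gamma=1/\tau$ and $s=\sqrt{\gamma\alpha}$, so that $\max\{\varepsilon,1/N\}\le s\le W^{-1/2}$. Define
$$Y_j=(1-\gamma)^2\chi_j+\gamma(1-\gamma)\zeta_j+\gamma\xi_j.$$
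Substituting the recursions gives $Y_j=(1-\gamma\alpha_j)Y_{j-1}+\gamma\alpha_jZ_j$.

Consider $j$ with $t_n-3\tau\le t_j\le t_n$. Each of $\xi_j$, $\zeta_j$ and $Y_j$ is a convex combination of the coins, in which $Z_i$ has weight at most $\alpha_i$, $\alpha_i$ and $\gamma\alpha_i$, respectively. With $u=(W-4)\tau$, the coins with $t_{i-1}<t_n-\tau_0$ have total weight at most $e^{-u}$, $(1+2u)e^{-u}$ and $e^{-u/\tau}$, respectively. Each of these is below $N^{-10}$. The remaining coins have $\alpha_i\in[\alpha,2\alpha]$. Therefore
$$\operatorname{Var}\xi_j\le3\alpha,\qquad\operatorname{Var}\zeta_j\le3\alpha,\qquad\operatorname{Var}Y_j\le3s^2.$$

There are at most $4N^2$ such indices $j$. By Hoeffding's inequality, outside an event of probability at most $N^{-10}$, all of them satisfy $|\xi_j|,|\zeta_j|\le\sqrt{W\alpha}$. Since $\tau\ge W$, this implies
$$|Y_j-(1-\gamma)^2\chi_j|\le2s.\tag{17}$$

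Let $n_0$ and $n_1$ be the last indices with $t_{n_0}\le t_n-2\tau$ and $t_{n_1}\le t_n-\tau$. For $n_0\le j\le n$, write
$$Y_j=\Pi_j(Y_{n_0}+S_j),\qquad\Pi_j=\prod_{i=n_0+1}^j(1-\gamma\alpha_i)\in[e^{-3},1],\qquad S_j=\sum_{i=n_0+1}^j\frac{\gamma\alpha_iZ_i}{\Pi_i}.$$
We have $\operatorname{Var}S_{n_1}\ge s^2/2$ and $\operatorname{Var}S_n\le5e^6s^2$, and each summand is at most $2e^3s^2$ in absolute value. The following three events depend on disjoint sets of coins.

1. $v(t_{n_0})\ge\varepsilon$ and $Y_{n_0}\le4s$. This has probability at least $\frac14$, by symmetry and Chebyshev's inequality.
2. $S_{n_1}\le-200s$. For large $N$, this has probability at least a universal constant $q_0>0$, by the Berry–Esseen theorem.
3. $\max_{n_1\le j\le n}(S_j-S_{n_1})\le100s$. This has probability at least $\frac34$, by Kolmogorov's inequality.

On their intersection, $Y_j\le-96e^{-3}s\le-3s$ for $n_1\le j\le n$. With (17), this gives $\chi_j\le-s\le-\varepsilon$ and hence $h(\chi_j)=0$. Thus $v$ decays exactly at rate $1/\tau$ on $[t_n-\tau,t_n]$, so $v(t_n)\le w(\tau)$. By (8), $v(t_n)\ge e^{-3}\varepsilon\ge w(5\tau)$. The timer is therefore running.

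Set $q=q_0/16$. For large $N$, each timer is running with probability at least $3q-N^{-10}\ge2q$. By independence, fewer than $qL$ are running with probability at most $e^{-2q^2L}\le e^{-W^2/2}$. ∎
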